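# Sharp Query Bounds for Jacobian-Free Solution of Under-Determined Systems Under a Kantorovich Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ nonlinear equations $F(x)=0$ in $m>n$ unknowns. The inexact normal flow methods of Simonis have a local convergence guarantee that does not depend on the dimensions. Their implementation begins by forming the whole Jacobian, and Simonis asks for a cheaper start. We determine how much can be saved, in the worst case and in exact arithmetic, by a method that sees only values $F(x)$ and products $F'(x)v$.

Suppose that $F'$ is $\gamma$-Lipschitz, $F'(x_0)$ has full rank, $\|F'(x_0)^+\|\le\mu$ and $\|F(x_0)\|\le\beta$. Let $h=\gamma\mu^2\beta$ stay below a fixed number less than $1/2$, and put
$$N=n+2h(m-n).$$
We prove that $(1+o(1))N$ queries are necessary and sufficient for a randomized method to reach residual $\varepsilon\beta$, as $N\to\infty$ and $\varepsilon\to0$ with $\log(1/\varepsilon)=o(N)$. A chord method in a random subspace is optimal. Deterministic methods need at least $m-1$ queries.

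The result extends to Jacobians satisfying a Hölder condition at $x_0$. If, in the Lipschitz case, the pseudo-inverse is bounded by $\mu$ everywhere, the coefficient of $m-n$ lies between $2h/(1+2h)$ and $2h$. We also bound the cost when a nonsingular square block of $F'(x_0)$ is known in advance.

# 1 Introduction

This paper gives matching upper and lower bounds on the number of function values and Jacobian–vector products needed to solve $F(x)=0$, where $F:\mathbb R^m\to\mathbb R^n$ and $m>n$. The starting point is assumed to satisfy a Kantorovich condition. The lower bounds cover all adaptive randomized methods without transposed products.

Such systems arise when parameters of a discretized equation are treated as unknowns. Simonis [13] solves them with inexact Newton steps orthogonal to the null space of the Jacobian, which has dimension $d=m-n$. His linear solver needs no transposed products, but it does need a basis of that null space. The first basis comes from the full Jacobian, which costs $m$ products. He points to problems with large $d$ [13, §5.2] and asks for a cheaper start, possibly from random vectors [13, §5.3]. We ask what any method must pay for a comparable local guarantee, whether or not it builds a null-space basis.

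For a linear system of full rank, $n$ products with random vectors suffice, however large $d$ is. The solution found in this way is long, however, and a nonlinear problem cannot tolerate long steps. For Lipschitz Jacobians, we show that the extra work is asymptotically a fraction $2h$ of the remaining $d$ products, where $h$ is the Kantorovich number. The fraction tends to one as $h$ approaches the classical limit $1/2$.

Three sections follow. Section 2 fixes the model and reviews the chord method, the normal flow method and earlier complexity bounds. Section 3 presents the optimal method and the matching lower bound. It then treats the stronger hypothesis used in [13], deterministic methods, and preconditioned systems. Section 4 summarizes the results and lists the gaps that remain. An appendix shows that the main result also holds with function values alone.

# 2 Overview

## 2.1 Preliminaries

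We use the following conventions.

- Norms are Euclidean or spectral, $A^+$ is the pseudo-inverse, and $P_T$ is the orthogonal projector onto $T$.
- We write $d=m-n$, $A=F'(x_0)$, and $e_i$ for the coordinate vectors.
- We fix $p\in(0,1]$, positive constants $\gamma,\mu,\beta$, and a tolerance $\varepsilon\in(0,1)$.
- A random subspace, unit vector, or matrix with orthonormal rows is *uniform* if its law is orthogonally invariant.

**Hypothesis K.** $F$ is continuously differentiable on $\mathbb R^m$, $A$ has rank $n$, and
$$\|A^+\|\le\mu,\qquad \|F(x_0)\|\le\beta,\qquad \|F'(x)-A\|\le\gamma\|x-x_0\|^p\ \text{ for all }x.$$

**Hypothesis U.** Hypothesis K holds, and for all $x,y$ the matrix $F'(x)$ has rank $n$, $\|F'(x)^+\|\le\mu$, and $\|F'(x)-F'(y)\|\le\gamma\|x-y\|^p$.

Hypothesis U is the hypothesis of [13, 15] on all of $\mathbb R^m$, together with a bound on the initial residual. Define
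$$h=\gamma\mu^{1+p}\beta^p,\qquad c=\big((1+1/p)^p\,h\big)^{1/(1+p)},\qquad N=n+c^2d. \tag{2.1}$$
The strict Kantorovich condition is $c<1$. For $p=1$ we have $c^2=2h$.

**Definition 1.** A *query* asks for one value $F(x)$ or one product $F'(x)v$. Products may be taken at $x_0$ or at any point where $F$ has been evaluated. A *method* knows $x_0$, the dimensions and the constants. It chooses its queries and its output $x$ by Borel rules from earlier answers and independent random numbers. It *succeeds* if $\|F(x)\|\le\varepsilon\beta$.

Let $Q_K$ be the least $q$ such that some method with at most $q$ queries succeeds with probability at least $2/3$ on each $F$ satisfying Hypothesis K. Define $Q_U$ in the same way. Clearly $Q_U\le Q_K$.

In all proofs we replace $F$ by $x\mapsto F(x_0+\mu\beta x)/\beta$. Thus
$$x_0=0,\qquad \mu=\beta=1,\qquad \gamma=h.$$
Put $\varphi(r)=1+hr^{1+p}/(1+p)$ and $r_*=(1+1/p)/c$. Direct calculation and convexity give
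$$\varphi(r_*)=cr_*,\qquad \varphi'(r_*)=c,\qquad \varphi(r)\ge\max\{1,cr\}\quad(r\ge0). \tag{2.2}$$

We need two standard probability estimates. First, let $X$ be a $j\times k$ standard Gaussian matrix and $t>0$. Each of the bounds
$$\|X\|\le\sqrt j+\sqrt k+t,\qquad s_{\min}(X)\ge\sqrt j-\sqrt k-t\quad(j\ge k) \tag{2.3}$$
fails with probability at most $e^{-t^2/2}$ [8, Theorem II.13].

Second, let $T\subset\mathbb R^k$ have dimension $j$, and let $w$ be a unit vector, one of them fixed and the other uniform. Then $\|P_Tw\|^2$ has mean $j/k$ and variance $2j(k-j)/(k^2(k+2))$. Chebyshev's inequality gives
$$\Pr\big(k\|P_Tw\|^2>j+t\sqrt{2j}\,\big)\le t^{-2}. \tag{2.4}$$

The next lemma is a form of the rotation argument used in matrix–vector lower bounds; see [4] and the hidden Haar theorem of [9].

**Lemma 1.** *Let $Z$ be a random matrix with $k$ columns such that $ZR$ has the law of $Z$ for every fixed orthogonal $R$. Let $v_1,\dots,v_j$ be orthonormal, with $v_1$ fixed and each $v_i$ a Borel function of $Zv_1,\dots,Zv_{i-1}$. Then $[Zv_1,\dots,Zv_j]$ has the law of the first $j$ columns of $Z$.*

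*Proof.* We construct orthogonal matrices $R_i$, determined by $Zv_1,\dots,Zv_{i-1}$, whose first columns are $v_1,\dots,v_i$ and for which $Y_i=ZR_i$ has the law of $Z$. The matrix $R_1$ is any fixed completion of $v_1$.

Given $R_i$, write $R_i^Tv_{i+1}=(0,u)$. Complete $u$ to an orthogonal matrix $H$ by a Borel rule, and set $R_{i+1}=R_i\operatorname{diag}(I,H)$. The matrix $H$ is a function of the first $i$ columns of $Y_i$.

Let $H'$ be an independent uniform orthogonal matrix of order $k-i$. Then $Y_i\operatorname{diag}(I,H')$ has the same law and the same first $i$ columns as $Y_i$. Hence $Y_{i+1}$ has the law of $Y_i\operatorname{diag}(I,H'H)$. Since $H'H$ is uniform and independent of $Y_i$, this is the law of $Z$. ∎

Any adaptive sequence of at most $j\le k$ vectors can be put in this form. Apply Gram–Schmidt, and insert a new orthogonal unit vector by a Borel rule whenever a vector is dependent or the sequence has ended. Products with the original vectors are recovered by linearity. We call this *orthonormalizing* the sequence.

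## 2.2 The Chord Method

A chord method solves $As_k=-F(x_k)$ and sets $x_{k+1}=x_k+s_k$. The following is Kantorovich's majorant argument (see [12]), stated so that it uses only the lengths of the steps actually taken.

**Lemma 2.** *Assume Hypothesis K in normalized form, and let $1\le\sigma\le1/c$. Suppose that*
$$As_k=-F(x_k),\qquad \|s_k\|\le\sigma\|F(x_k)\|\qquad(0\le k<L).$$
*Then $\|x_k\|\le r_*$ for $k\le L$, and for $k<L$,*
$$\|F(x_{k+1})\|\le c\|s_k\|,\qquad \|F(x_k)+F'(x_k)s_k\|\le c\|s_k\|.$$

*Proof.* Let $r_0=0$ and $r_{k+1}=\sigma\varphi(r_k)$. This sequence increases. It stays below $r_*$ because $\sigma\varphi(r_*)\le r_*$.

We claim that $\|s_k\|\le r_{k+1}-r_k$. For $k=0$ this reads $\|s_0\|\le\sigma$. If it holds through index $k$, then $\|x_k\|\le r_k$, and
$$\|F(x_{k+1})\|=\Big\|\int_0^1\big(F'(x_k+\tau s_k)-A\big)s_k\,d\tau\Big\|\le\int_0^{\|s_k\|}\varphi'(r_k+r)\,dr\le\varphi(r_{k+1})-\varphi(r_k).$$
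Multiplication by $\sigma$ proves the claim for $k+1$.

All iterates therefore lie in the ball of radius $r_*$. On that ball $\|F'(x)-A\|\le\varphi'(r_*)=c$, which gives both inequalities. ∎

## 2.3 The Normal Flow Method and Earlier Bounds

The normal flow method takes $s_k=-F'(x_k)^+F(x_k)$; its local theory is given by Walker and Watson [15]. The inexact version in [13] requires
$$\|F(x_k)+F'(x_k)s_k\|\le\eta_k\|F(x_k)\|,\qquad s_k\perp\operatorname{Null}F'(x_k). \tag{2.5}$$

**Theorem 1** ([13, Theorem 5]). *Assume Hypothesis U and $\eta_k\le\eta_{\max}<1$. If $\beta$ is below a threshold depending only on $\gamma,p,\mu,\eta_{\max}$, then iterates satisfying (2.5) converge to a zero of $F$.*

The closest lower bound is due to Dereziński, Epperly and Meyer [9]. Without transposed products, a large square orthogonal system needs $\lceil n/2\rceil$ products for relative residual $1/2$, and $n$ products for relative residual $0.2/\sqrt n$. Further transpose-free bounds for linear problems appear in [7, 11]. Linear instances cannot force more than $n$ products in our randomized model, so they cannot produce the term $c^2d$. Yudin and Gasnikov [17] prove lower bounds for nonlinear systems, but their oracle returns the whole linearization.

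Random subspace Gauss–Newton methods are studied in [3, 5, 6], and [3] notes that small sketches are available for strongly under-determined problems. Sharp bounds for sketched linear least squares are given in [10]. We know of no earlier result that determines the query cost in terms of the Kantorovich number and the dimension of the null space.

# 3 Methods and Theories

## 3.1 A Random Subspace Chord Method for Under-Determined Systems

We give up the orthogonality condition in (2.5) and take the shortest step in one random subspace.

**Algorithm RSC:**

> Let $x_0$, $q\in\{n,\dots,m\}$ and $L\ge1$ be given.
> Draw a uniform $q$-dimensional subspace $S$, with orthonormal basis $\Omega\in\mathbb R^{m\times q}$.
> Form $B=F'(x_0)\Omega$.
> For $k=0,\dots,L-1$ do:
> &emsp;Set $s_k=-\Omega B^+F(x_k)$ and $x_{k+1}=x_k+s_k$.
> Return $x_L$.

The method makes $q+L$ queries. Almost surely $AS=\mathbb R^n$, and $G=\Omega B^+$ maps $u$ to the shortest $s\in S$ with $As=u$.

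Using $\|G\|$ in Lemma 2 does not give the optimal count. For example, let $A$ have orthonormal rows, and take $m=2n$, $p=1$ and $h=1/4$. By Wachter's law [14], $\|G\|>\sqrt2=1/c$ with probability tending to one whenever $q/m$ tends to a limit below one. That argument therefore certifies no fixed fractional saving. We will show that $q/m\to3/4$ suffices.

The improvement comes from applying Lemma 1 to the nonlinearity itself. The function $F$ receives only forward products $Gu$, and a small number of these cannot locate the directions in which $G$ is large. This use of conditioning is related to the analysis of message passing in [2].

**Lemma 3.** *Let $A$ have rank $n$, let $S$ be uniform of dimension $n+\ell$ with $0\le\ell\le d$, and define $G$ as above.*

*(i) Let $0<\theta\le1$, $t>0$, and $\ell\ge\min\{d,(\theta\sqrt d+3\sqrt L+3t)^2\}$. Let $u_0$ be fixed and each $u_k$ a Borel function of $Gu_0,\dots,Gu_{k-1}$. With probability at least $1-2e^{-t^2/2}$,*
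$$\|Gu_k\|\le\|A^+u_k\|/\theta\qquad(0\le k<L).$$

*(ii) If $\ell\ge2$ and $u$ is fixed, then $\mathbb E\|Gu\|^2=\big(1+\frac{d-\ell}{\ell-1}\big)\|A^+u\|^2$.*

*Proof.* Multiplying both $A$ and $u$ by $(AA^T)^{-1/2}$ changes neither $Gu$ nor $A^+u$. After a rotation of $\mathbb R^m$ we may therefore assume $A=[I\ \ 0]$. Then $\|A^+u\|=\|u\|$ and $Gu=(u,Wu)$ for a random matrix $W$. Replacing $S$ by $\operatorname{diag}(R^T,I)S$, with $R$ orthogonal, replaces $W$ by $WR$. Thus $WR$ has the law of $W$.

Let $j=\min\{L,n\}$. If $j=n$, put $V=I$. Otherwise orthonormalize $u_0,\dots,u_{L-1}$ to obtain $V=[v_1,\dots,v_j]$. Every $u_k$ lies in the range of $V$, and $\|GV\|^2=1+\|WV\|^2$. By Lemma 1 applied to $W$, the number $\|GV\|$ has the law of the norm of $G$ on $E=\operatorname{span}(e_1,\dots,e_j)$.

Let $H=\{x\in\mathbb R^m:x_{j+1}=\dots=x_n=0\}$, and regard $E$ as a subspace of $H$. Then $\dim H=d+j$, and $T=S\cap H$ is a uniform subspace of $H$ of dimension $\ell+j$. On $E$, the map $G$ is the pseudo-inverse of $P_E:T\to E$. The adjoint of the latter is $P_T:E\to T$, so
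$$\|G|_E\|=\max_{0\ne u\in E}\ \|u\|/\|P_Tu\|.$$

This law is unchanged if $T$ is fixed and $E$ is uniform. Take $T$ to be a coordinate subspace and $E$ the range of a Gaussian matrix. We obtain
$$\|GV\|^2\ \overset{\text{law}}{=}\ 1+\max_{\xi\ne0}\frac{\|Y\xi\|^2}{\|X\xi\|^2}, \tag{3.1}$$
where $X$ and $Y$ are independent standard Gaussian matrices of sizes $(\ell+j)\times j$ and $(d-\ell)\times j$. For $j=1$, the quotient is $\chi^2_{d-\ell}/\chi^2_{\ell+1}$, whose mean gives (ii).

If $\ell=d$, the quotient vanishes and (i) is immediate. Otherwise put $\delta=\sqrt L+t$. By (2.3), with the stated probability,
$$\|Y\|\le\sqrt{d-\ell}+\delta,\qquad s_{\min}(X)\ge\sqrt\ell-\delta\ge\theta\sqrt d+2\delta.$$
The square root of the right side of (3.1) is then at most
$$\frac{\big[(\sqrt\ell-\delta)^2+(\sqrt{d-\ell}+\delta)^2\big]^{1/2}}{\sqrt\ell-\delta}\le\frac{\sqrt d+2\delta}{\theta\sqrt d+2\delta}\le\frac1\theta.\qquad∎$$

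**Theorem 2.** *Assume Hypothesis K. Let $c\le\rho<1$ and $t>0$, and run Algorithm RSC with*
$$q=n+\min\Big\{d,\ \big\lceil(c\sqrt d/\rho+3\sqrt L+3t)^2\big\rceil\Big\}.$$
*With probability at least $1-2e^{-t^2/2}$, all of the following hold:*

1. *$\|F(x_k)\|\le\rho^k\beta$ for $k\le L$.*
2. *Each step satisfies the first condition in (2.5) with $\eta_k=\rho$.*
3. *$F$ has a zero within distance $\mu\beta\rho^L/(1-c)$ of $x_L$.*

*Proof.* For fixed $F$, the vector $u_k=-F(x_k)$ is a Borel function of the earlier steps $s_i=Gu_i$. Lemma 3 with $\theta=c/\rho$ gives $\|s_k\|\le(\rho/c)\|F(x_k)\|$ for all $k<L$, with the stated probability. Lemma 2 with $\sigma=\rho/c$ proves the first two assertions.

For the third, continue the sequence with $s_k=-A^+F(x_k)$ for $k\ge L$. Lemma 2 still applies and gives $\|F(x_{k+1})\|\le c\|F(x_k)\|$. The continuation converges to a zero of $F$, and its length is at most $\rho^L/(1-c)$. ∎

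## 3.2 A Lower Bound for All Jacobian-Free Methods

We first show that few products cannot produce a short approximate solution of a random linear system. After Lemma 1 is applied, the question is whether a random subspace meets a convex cone, as in [1]. A direct second-moment argument gives the estimate we need.

**Lemma 4.** *Let $m\ge n\ge1$, and let $A\in\mathbb R^{n\times m}$ be uniform with orthonormal rows. Let $0<\theta\le1$, $0<\varepsilon<1$ and $t\ge1$, and put*
$$D=\theta^2(m-n),\qquad M=n+D,\qquad \Delta=t\big(\varepsilon M+\sqrt M\big).$$
*Suppose a randomized procedure forms at most $q\le M-19\Delta$ adaptive products $Av$ and returns a vector. With probability at least $1-2/t^2$, no scalar multiple $x$ of that vector satisfies*
$$\|x\|\le1/\theta,\qquad\|Ax-e_1\|\le\varepsilon. \tag{3.2}$$

*Proof.* Fix the random numbers of the procedure. Since $\Delta\ge1$, we have $j:=q+1\le M-18\Delta<m$. Orthonormalize the query vectors, followed by the output, to obtain $V=[v_1,\dots,v_j]$. Whether (3.2) has a solution in the range of $V$ depends only on $AV$. By Lemma 1, it suffices to bound the probability that (3.2) has a solution in a *fixed* subspace $S$ of dimension $j$.

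*Case 1: $j\le n-2\Delta$.* The subspace $AS\subset\mathbb R^n$ is uniform of dimension $j$. A solution of (3.2) gives
$$n\|P_{AS}e_1\|^2\ge n-\varepsilon^2n\ge j+2t\sqrt M>j+t\sqrt{2j}.$$
By (2.4), this has probability at most $t^{-2}$.

*Case 2: $j>n-2\Delta$.* Then $D=M-n>16\Delta$. Put $\ell=\lceil D-8\Delta\rceil$, so that
$$D/2<\ell,\qquad \ell+1\le D\le d,\qquad j\le n+\ell.$$
Enlarge $S$ to dimension $n+\ell$, which can only increase the probability.

Let $w^T$ be the first row of $A$, and let $A'$ consist of the other rows. Let $G'$ map $u$ to the shortest $x\in S$ with $A'x=u$. If $n=1$, the terms containing $G'$ are absent. Almost surely $T=S\cap\operatorname{Null}A'$ has dimension $\ell+1$, and every $x\in S$ equals $P_Tx+G'A'x$. Thus (3.2) implies
$$1-\varepsilon\le w^Tx\le\|P_Tw\|/\theta+\varepsilon\|G'^Tw\|. \tag{3.3}$$

Given $A'$, the vector $w$ is uniform on the unit sphere of $\operatorname{Null}A'$, a space of dimension $d+1$. By (2.4), except with probability $t^{-2}$,
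$$(d+1)\|P_Tw\|^2\le\ell+1+t\sqrt{2(\ell+1)}\le D-8\Delta+2+2t\sqrt M\le D-4\Delta.$$
In that event
$$\|P_Tw\|/\theta\le\sqrt{1-4\Delta/D}\le1-2\Delta/D. \tag{3.4}$$

The component of $G'e_i$ in $\operatorname{Null}A'$ has squared norm $\|G'e_i\|^2-1$. The law of this number is unchanged if $A'$ is fixed and $S$ is uniform. Lemma 3(ii), with $(n-1,d+1,\ell+1)$ in place of $(n,d,\ell)$, therefore gives
$$\mathbb E\|G'^Tw\|^2=\frac{n-1}{d+1}\cdot\frac{d-\ell}{\ell}\le\frac{2n}{D}\le\frac{M^2}{D^2}.$$
By Markov's inequality, $\|G'^Tw\|\le tM/D$ except with probability $t^{-2}$.

When this bound and (3.4) both hold, the right side of (3.3) is at most
$$1-\frac{2\Delta}{D}+\frac{t\varepsilon M}{D}<1-\frac{t\varepsilon M}{D}\le1-\varepsilon.$$
Hence (3.2) has no solution in $S$. ∎

**Theorem 3.** *Let $c\le1$ and $t\ge1$. For every method with at most*
$$N-19t\big(\varepsilon N+\sqrt N\big)$$
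*queries, there is an $F$ satisfying Hypothesis K on which it succeeds with probability at most $2/t^2$. This $F$ has a zero, and $F'(x_0)$ has condition number one. For $p=1$, it is quadratic and $F'$ is globally $\gamma$-Lipschitz.*

*Proof.* Let $A$ be uniform with orthonormal rows, and set
$$F(x)=Ax-\varphi(\|x\|)\,e_1. \tag{3.5}$$
Then $F(0)=-e_1$, $F'(0)=A$, and $F'(x)=A-h\|x\|^{p-1}e_1x^T$ for $x\ne0$. Hypothesis K and the statement for $p=1$ follow. Since $\varphi(r_*)\le r_*$, some $r$ satisfies $r=\varphi(r)$, and $rA^Te_1$ is a zero.

Each query can be answered with one product by $A$. Suppose that the output $x$ succeeds. By (2.2), the vector $\hat x=x/\varphi(\|x\|)$ satisfies
$$\|\hat x\|\le1/c,\qquad\|A\hat x-e_1\|\le\varepsilon.$$
Lemma 4 with $\theta=c$ bounds the success probability, averaged over $A$, by $2/t^2$. The same bound therefore holds for some fixed $A$. ∎

**Theorem 4.** *Fix $\bar c<1$. Along any sequence of parameters with $c\le\bar c$, $N\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(N)$,*
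$$Q_K=(1+o(1))\big(n+c^2(m-n)\big).$$
*For $p=1$ this is $(1+o(1))(n+2h(m-n))$, and it remains true if $F'$ is required to be globally $\gamma$-Lipschitz.*

*Proof.* Theorem 3 with $t=2$ gives $Q_K\ge N-38(\varepsilon N+\sqrt N)$.

For the upper bound, fix $\rho\in[\bar c,1)$ and take $L=\lceil\log(1/\varepsilon)/\log(1/\rho)\rceil=o(N)$. Since $1-2e^{-2}>2/3$, Theorem 2 with $t=2$ gives
$$Q_K\le n+\big(c\sqrt d/\rho+3\sqrt L+6\big)^2+L+1\le N/\rho^2+o(N).$$
Now let $\rho\to1$. ∎

No relation between the sizes of $n$ and $d$ is required.

## 3.3 Uniform Full Rank and Deterministic Methods

The Jacobian of (3.5) loses rank at a point. A change in the nonlinear term removes this feature and brings the lower bound within the hypothesis of Theorem 1.

Let $\varphi_1$ and $c_1$ be defined as $\varphi$ and $c$, with $h$ replaced by $h_1=2^{p-1}h$. Put
$$N_1=n+\frac{c_1^2}{1+c_1^2}\,d.$$

**Theorem 5.** *Let $h>0$ be arbitrary.*

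*(i) For $t\ge1$, every method with at most $N_1-21t(\varepsilon N_1+\sqrt{N_1})$ queries succeeds with probability at most $2/t^2$ on some $F$ satisfying Hypothesis U.*

*(ii) A deterministic method that succeeds on every $F$ satisfying Hypothesis U needs at least $m-1$ queries.*

*Proof.* For $A$ with orthonormal rows, let
$$F(x)=Ax-\varphi_1(\|z\|)\,e_1,\qquad z=(I-A^TA)x. \tag{3.6}$$
Then $F'(x)=A-h_1e_1g(z)^T$, where $g(z)=\|z\|^{p-1}z$ and $g(0)=0$. Since $Ag(z)=0$, we have $F'(x)F'(x)^T\succeq I$.

We claim that $\|g(y)-g(z)\|\le2^{1-p}\|y-z\|^p$. Fix $r=\|y\|$ and $s=\|z\|$. The square of the left side is affine in the cosine of the angle between $y$ and $z$, and the square of the right side is concave in it. It suffices to check cosines $\pm1$. There the claim follows from $|r^p-s^p|\le|r-s|^p$ and $r^p+s^p\le2^{1-p}(r+s)^p$. Hence (3.6) satisfies Hypothesis U.

Each query again requires only one new product by $A$. Indeed,
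$$\|z\|^2=\|x\|^2-\|Ax\|^2,\qquad z^Tv=x^Tv-(Ax)^T(Av),$$
and $Ax$ is already known when $F'(x)v$ is requested.

(i) Take $A$ uniform. If $x$ succeeds, then $\hat x=x/\varphi_1(\|z\|)$ satisfies $\|A\hat x-e_1\|\le\varepsilon$ and
$$\|\hat x\|^2\le(1+\varepsilon)^2+c_1^{-2}\le\theta^{-2},\qquad\text{where }\ \theta=\frac{c_1}{(1+\varepsilon)\sqrt{1+c_1^2}}.$$
For this $\theta$, the number $M$ in Lemma 4 lies between $(1-2\varepsilon)N_1$ and $N_1$. The assumed number of queries is therefore at most $M-19\Delta$. Apply the lemma and average over $A$.

(ii) Suppose the method makes at most $m-2$ queries. Orthonormalize its query vectors and output, as they are produced, to obtain $v_1,\dots,v_{m-1}$. Answer according to
$$Av_i=0\quad(i\le d),\qquad Av_{d+i}=e_{i+1}\quad(1\le i\le n-1).$$
Complete the orthonormal basis with $v_m$, and set $Av_m=e_1$. This defines a matrix with orthonormal rows that is consistent with every answer. The output satisfies $e_1^TAx=0$, so $\|F(x)\|\ge1>\varepsilon$. ∎

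For $p=1$, under the limits of Theorem 4, we obtain
$$(1-o(1))\Big(n+\frac{2h}{1+2h}\,d\Big)\le Q_U\le(1+o(1))\,(n+2hd). \tag{3.7}$$
The bounds agree to leading order as $h\to0$. A guarantee like Theorem 1, in which the admissible residual does not depend on the dimensions, keeps $h$ fixed. For small $\varepsilon$ and large $m$, it must therefore cost a fixed fraction of $m$ queries, even for one equation.

For $c<1$, part (ii) is sharp up to an additive $O(\log(1/\varepsilon)/\log(1/c))+2$. Algorithm RSC with $\Omega=I$ is deterministic and uses $m+L$ queries.

## 3.4 Preconditioned Systems

The experiments in [13] use fast solvers as preconditioners. To model an ideal preconditioner, write $x=(y,z)\in\mathbb R^n\times\mathbb R^d$ and $A=[A_1\ \ A_2]$. Give the method the square block $A_1$ at no cost.

Assume Hypothesis K and $\|A_1^{-1}\|\le\mu/a$, where $0<a<1$. Denote the resulting query complexity by $Q_P$. Small $a$ describes a point near a fold of the square problem. The inequality $c<a$ is the Kantorovich condition for that problem, with the parameters $z$ frozen.

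**Theorem 6.** *Let $c<1$.*

*(i) If $c<a$, then $Q_P\le\lceil\log(1/\varepsilon)/\log(a/c)\rceil$.*

*(ii) If $c>a$, $\varepsilon<1-a/c$ and $n\ge d$, then*
$$d-1\le Q_P\le d+\lceil\log(1/\varepsilon)/\log(1/c)\rceil.$$

*(iii) Fix $c>a$, and put $\nu=(c^2-a^2)/(1-a^2)$. If $n\le d$, $d\to\infty$, $\varepsilon\to0$ and $\log(1/\varepsilon)=o(d)$, then*
$$n+\nu(d-n)-o(d)\le Q_P\le\min\{d,\ n+\nu d\}+o(d).$$

*Proof.* Put $b=\sqrt{1-a^2}$.

*Upper bounds.* For (i), use $s_k=(-A_1^{-1}F(x_k),0)$ in Lemma 2, with $\sigma=1/a$. In every case, $d$ products reveal $A_2$, after which Lemma 2 applies with $\sigma=1$. This proves the upper bound in (ii) and the bound $d+o(d)$ in (iii).

For the remaining bound, define
$$A_3=(A_1A_1^T-a^2I)^{1/2},\qquad \tilde A=[A_3\ \ A_2].$$
Then $\tilde A\tilde A^T=AA^T-a^2I\succeq b^2I$, and a product by $\tilde A$ costs one query. Fix $\theta\in(\sqrt\nu,1)$, and put $\tau=(a^2+b^2\theta^2)^{1/2}\in(c,1)$. Take $L=\lceil\log(1/\varepsilon)/\log(\tau/c)\rceil=o(d)$. Form the map $\tilde G$ of Lemma 3 for $\tilde A$, with $t=2$. This costs at most $n+\theta^2d+o(d)$ queries.

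Given $u=-F(x_k)$, set
$$y'=\frac a{\tau^2}u,\qquad(y'',z)=\tilde G\Big(\frac{b^2\theta^2}{\tau^2}u\Big),\qquad s_k=\big(A_1^{-1}(ay'+A_3y''),\ z\big).$$
Then $As_k=u$. The matrix $A_1^{-1}[aI\ \ A_3]$ has orthonormal rows. By Lemma 3, with probability greater than $2/3$, every step therefore satisfies
$$\|s_k\|^2\le\|y'\|^2+\|(y'',z)\|^2\le\frac{a^2+b^2\theta^2}{\tau^4}\|u\|^2=\frac{\|u\|^2}{\tau^2}.$$
Apply Lemma 2 with $\sigma=1/\tau$, and then let $\theta\to\sqrt\nu$.

*Lower bounds.* We may assume $\varepsilon<1-a/c$. Let $n'=\min\{n,d\}$, and let $U\in\mathbb R^{n'\times d}$ be uniform with orthonormal rows. For $\Lambda>0$, set
$$A_1=\operatorname{diag}(a,1,\dots,1),\qquad A_2=\begin{bmatrix}\operatorname{diag}(b,\Lambda,\dots,\Lambda)\,U\\0\end{bmatrix},$$
and define $F$ by (3.5). Then $AA^T\succeq I$, the hypotheses hold, and each query costs one product by $U$.

Suppose that $x$ succeeds, and write $x/\varphi(\|x\|)=(y,z)$. This vector has norm at most $1/c$, and $\|A_1y+A_2z-e_1\|\le\varepsilon$. Put $\zeta=e_1^TUz$. The first equation gives $ay_1+b\zeta\ge1-\varepsilon$. Consequently
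$$b\zeta\ge1-\varepsilon-a/c>0,\qquad 1-\varepsilon\le\frac1c\Big(a^2+\frac{b^2\zeta^2}{\|z\|^2}\Big)^{1/2},$$
where the second inequality is Cauchy–Schwarz. Equations $2,\dots,n'$ give $\|Uz-\zeta e_1\|\le(\varepsilon+1/c)/\Lambda$. Thus $\xi=z/\zeta$ satisfies $\|\xi\|\le1/\theta$ and $\|U\xi-e_1\|\le\varepsilon'$, where
$$\theta^2=\frac{(1-\varepsilon)^2c^2-a^2}{b^2},\qquad\varepsilon'=\frac{b(\varepsilon+1/c)}{\Lambda(1-\varepsilon-a/c)}.$$

For (iii), choose $\Lambda$ so that $\varepsilon'<1/d$, and apply Lemma 4 to $U$ with $t=2$. This gives $Q_P\ge n+\theta^2(d-n)-38(1+\sqrt d)$, and $\theta^2\to\nu$.

For (ii), the matrix $U$ is square. Suppose that at most $d-2$ queries are made. Orthonormalize their $z$-components and that of the output to obtain $d-1$ vectors. By Lemma 1, $U$ maps their span onto a uniform hyperplane. Its distance from $e_1$ is almost surely positive, and the law of this distance does not depend on $\Lambda$. Success requires the distance to be at most $\varepsilon'$. The success probability, averaged over $U$, therefore tends to zero as $\Lambda\to\infty$. ∎

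Part (ii) covers the usual case of more equations than free parameters. Once the square problem fails its Kantorovich condition, essentially all $d$ parameter directions must be examined in the worst case. These instances use a large $\|A_2\|$, which the hypotheses permit.

The leading terms in (iii) agree when $n=o(d)$, and their ratio never exceeds $4/3$. To check this, put $\alpha=n/d$. If $\alpha+\nu\le1$, then $\alpha\nu\le(\alpha+\nu)/4$. Otherwise $(1-\alpha)(1-\nu)\le1/4$.

# 4 Summary

## 4.1 Summary

Under the Kantorovich condition and the limits in Theorem 4, the $m$ products needed for an initial Jacobian can be reduced to $n+c^2(m-n)$ queries for the entire solve. No method can improve this leading term. The saving requires randomization. A fixed fraction of $m$ remains necessary for fixed $h$ under the uniform hypothesis of [13]. An exact solver for the square block removes the dependence on dimension when $c<a$, but not when $c>a$ and the tolerance is small.

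## 4.2 Future Work

Two constants remain open: the coefficient in (3.7) for fixed $h$, and the coefficient in Theorem 6(iii) when $n/d$ tends to a limit in $(0,1)$. Our bounds count queries on dense, unstructured problems, and Algorithm RSC stores and factors an $n\times q$ matrix. It would be useful to know the corresponding counts for sparse Jacobians and for methods with limited storage.

# Appendix A: Difference Quotients

Theorem 4 remains true when only values of $F$ may be queried. The lower bound applies unchanged.

For the upper bound, take $t=2$ and the least $L$ with $\rho^L\le\varepsilon/2$. Replace each column $A\omega$ of $B$ by $(F(\tau\omega)-F(0))/\tau$. This uses the same number of queries and gives $\tilde B=B+E$, with $\|E\|\le\sqrt q\,h\tau^p$.

The number $\|B^+\|$ is at most $\|((AA^T)^{-1/2}B)^+\|$, whose law does not depend on $F$. Choose $C$, independently of $F$, so that $\|B^+\|\le C$ with probability at least $0.95$. On that event, if $\|E\|\le1/(2C)$, then $\tilde B$ has full rank and $\|\tilde B^+\|\le2C$. Wedin's bound $\|\tilde B^+-B^+\|\le2\|\tilde B^+\|\|B^+\|\|E\|$ for matrices of equal rank [16] then gives $\|\tilde B^+-B^+\|\le4C^2\|E\|$.

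Put $R(x)=F(x)-Ax$, and write the modified iterates as $x_k=\Omega\xi_k$. Since $\xi_k$ lies in the range of $\tilde B^T$,
$$\xi_{k+1}=\tilde B^+\big(E\xi_k-R(x_k)\big),\qquad F(x_{k+1})=E(\xi_k-\xi_{k+1})+R(x_{k+1})-R(x_k).$$
For $E=0$ these are the iterates of Algorithm RSC. On the event used in Theorem 2, they lie in the ball of radius $r_*$. Also $\|R(0)\|\le1$, and $R$ has Lipschitz constant $h(r_*+1)^p$ on the ball of radius $r_*+1$.

Induction over $k\le L$ now shows that, for small $E$, the iterates and residuals change by $O(\|E\|)$, with a constant independent of $F$. A sufficiently small $\tau$, also independent of $F$, gives residual at most $\varepsilon$ with probability at least $0.95-2e^{-2}>2/3$.
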